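# Confidence Intervals from Random Seeds for Experiments with Attrition

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that use machine learning to correct for attrition usually split the sample at random, so every seed gives a different answer. This paper shows that the spread of those answers is itself a confidence interval. Suppose a learner is trained on at least half of the sample and the estimate is an unbiased average over the rest. Then the smallest and largest of $B$ estimates enclose the truth with asymptotic probability at least $(B-1)/(B+1)$, so 39 seeds give 95 percent. The learner need not be consistent, stable or convergent, the data need not be symmetric, and no standard error is computed. For bounded scores, a finite-sample guarantee holds after adding an explicit margin, of order $n^{-2/3}$ for half splits. The coverage level and the fraction one half are both sharp. When the learner converges, the half-split interval is only 10 percent longer than the full-sample Wald interval. Applications cover average effects among stayers, dropouts and all participants, and prediction sets for the individual effects of dropouts.

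## 1 Introduction

When participants leave an experiment, researchers must predict their outcomes from those of the participants who stay. Flexible learners are attractive for this task, but their sampling behavior is poorly understood. The usual precaution is to train on one random part of the sample and evaluate on another. Conformal methods for treatment effects follow this plan (Lei and Candès 2021; Yang, Kuchibhotla and Tchetgen Tchetgen 2024; Gao, Gilbert and Han 2025).

Song (2026) adapts these methods to attrition, with the aim of comparing effects among stayers, dropouts and the full sample without trusting a model. In that paper's empirical studies, the standard error for the dropouts comes from 500 Monte Carlo runs of a procedure that splits the sample at random. No justification is given, and there is reason for doubt. Every run sees the same data. Moreover, the observations that evaluate one run train the learner in another, so an accident of the sample can mislead many runs at once.

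This paper asks whether variation across seeds can measure sampling uncertainty when nothing is known about the learner. The answer is yes, provided the estimator is centered and its variation is summarized by the range. The procedure has three steps.

1. Train on a random half of the sample and compute the estimate on the other half.
2. Repeat with $B$ independent seeds.
3. Report the smallest and the largest estimate.

I call the result the *seed interval*. Each endpoint falls on the wrong side of the truth with asymptotic probability at most $1/(B+1)$. This is the error rate that would hold if the truth were exchangeable with the $B$ estimates.

There are three contributions. The first is a finite-sample inequality that establishes this rate for every learner with bounded scores and every distribution (Theorem 1), together with an asymptotic version and a proof of sharpness (Theorems 2 and 3). The second is the method of proof, which replaces the sign changes of classical randomization arguments by an operator that exists for every distribution. The third is inference under attrition with unrestricted outcome learners (Theorems 4 and 5).

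Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main results, Section 5 explains the argument, and Section 6 treats attrition. Section 7 concludes. All proofs are in the Appendix.

## 2 Current Approaches to Inference after Sample Splitting

One family of methods restricts the learner. Cross-fitting gives a normal limit when the nuisance estimates are consistent at suitable rates (Chernozhukov et al. 2018). For model evaluation, Fava (2025) requires only convergence to some limit, and Fava (2026) treats nonregular cases under a locality condition. Without such restrictions, the usual standard error can fail (arXiv:2612.42377).

A second family allows any learner but needs a valid standard error or p-value within each split. One can use a single split, or take the median p-value over many splits and double it (Meinshausen, Meier and Bühlmann 2009; see also Chernozhukov et al. 2025). Both options have the precision of the evaluation fold alone. Sequential validation recovers nearly full precision by training each fold on its predecessors and studentizing (Luedtke and van der Laan 2016; arXiv:2612.42377).

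A third family reads uncertainty directly from repeated estimates, and it is the closest to this paper. Hartigan's (1969) typical value theorem shows that suitably chosen subsample means of continuous symmetric data cut the line into intervals that are equally likely to contain the center. Asymptotic extensions cover statistics that behave like the mean of a fixed function (Hartigan 1975). The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) takes the range of median-unbiased estimates from disjoint batches. At the 95 percent level, each of its estimates must be both trained and evaluated on a fifth or a sixth of the data.

The results below retain Hartigan's constant while dropping both the symmetry and the fixed function. The subsamples overlap, and the function averaged on each subsample may depend arbitrarily on its complement. To my knowledge, no coverage guarantee for the range has been published in this setting.

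## 3 Problem Setup and Notation

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on any measurable space, and write $[n]=\{1,\dots,n\}$. A *seed* is a pair $(S,\xi)$ independent of the data. The evaluation fold $S$ is uniform among the subsets of $[n]$ of size $m$. The variable $\xi$ is independent of $S$ and holds all other randomness.

A *learner* is any measurable rule that maps the seed and the training data $(Z_i)_{i\notin S}$ to a real function $g$, called the *score*. Tuning, model selection and further splitting of the training fold are all part of the learner. Write
$$
Pg=\int g\,dP,\qquad \sigma_g^2=P(g-Pg)^2,\qquad \bar g=\frac1m\sum_{i\in S}g(Z_i).
$$
The first two quantities are random because $g$ is. A subscript $b=1,\dots,B$ refers to the $b$th of $B$ independent seeds applied to the same data.

For asymptotic statements, $m\to\infty$, and $P$, the target $\theta$ and the learner may change with $n$ unless stated otherwise.

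**Definition 1.** An estimator $\hat\theta$ is *honest* for $\theta$ if, with probability tending to one,
$$
\hat\theta-\theta=L\,\{\bar g+o_p(\sigma_g/\sqrt m)\},
$$
where $L$ is a positive random variable and $g$ is a score with
$$
Pg=0,\qquad \sigma_g>0,\qquad P|g|^3/\sigma_g^3=o_p(\sqrt m).
$$

Honesty concerns one run with its training fold held fixed. It places no restriction on how $g$ responds to the training data. The score may involve unknown quantities, and the analyst never computes it.

## 4 Seed Intervals

### 4.1 Finite-Sample Coverage

**Theorem 1.** *Let $m\le n/2$, $B\ge1$, $\delta\in(0,1)$ and $0<\sigma\le K$. Suppose the learner always returns a score with $|g-Pg|\le K$ and $\sigma_g\le\sigma$. Put $\Lambda=\log(4B/\delta)$ and*
$$
r=5\,(K\sigma^2)^{1/3}\Big(\frac{\Lambda}{m}\Big)^{2/3}+\frac{4K\Lambda}{m}. \tag{1}
$$
*Then*
$$
\mathbb P\big(\bar g_b-Pg_b>r\ \text{ for all } b=1,\dots,B\big)\le\frac1{B+1}+\delta. \tag{2}
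$$

*Proof.* See Appendix A.4.

If $\hat\theta=\bar g$ and $Pg=\theta$, applying (2) to $g$ and $-g$ gives
$$
\mathbb P\Big(\min_b\hat\theta_b-r\le\theta\le\max_b\hat\theta_b+r\Big)\ge\frac{B-1}{B+1}-2\delta .
$$
For example, $B=40$ and $\delta=1/1640$ give coverage of at least 95 percent at every sample size. One may always take $\sigma=K$.

The content of the theorem lies in the order of $r$. A concentration inequality for a single run needs a margin of order $m^{-1/2}$. Here the seeds account for all sampling error of that order, and the margin is asymptotically negligible beside it.

There is also a version that does not depend on which seeds were drawn. Let $q=\mathbb P(\bar g-Pg>r\mid Z_1,\dots,Z_n)$. The left side of (2) equals $\mathbb Eq^B$. Since $(1+1/B)^B\le e$, Markov's inequality gives
$$
\mathbb P\Big(q\ge\frac B{B+1}\Big)\le e\Big(\frac1{B+1}+\delta\Big).
$$
Take $B=108$ and $\delta=10^{-5}$. When $\hat\theta=\bar g$ and $Pg=\theta$, the $1/109$ and $108/109$ quantiles of $\hat\theta$ over all seeds, widened by $r$, therefore form a 95 percent interval that is a function of the data alone.

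### 4.2 Asymptotic Coverage

In large samples, both the margin and the bound on the score can be dropped.

**Theorem 2.** *If $\hat\theta$ is honest and $m\le n/2$, then for every fixed $B$,*
$$
\limsup_n\mathbb P\big(\min_b\hat\theta_b>\theta\big)\le\frac1{B+1},\qquad
\limsup_n\mathbb P\big(\max_b\hat\theta_b<\theta\big)\le\frac1{B+1}.
$$

*Proof.* See Appendix A.5.

The range cannot be replaced by a standard deviation and a normal quantile. Let the $Z_i$ be standard normal, let $n=2m$, and let $\hat\theta$ be the product of the two fold means. This estimator is honest for $\theta=0$. Theorem 3 below, applied to the fold means, shows that $n\hat\theta_b$ converges jointly to $W^2-G_b^2$ for independent standard normals $W,G_1,\dots,G_B$.

Each endpoint of the seed interval thus errs with limiting probability exactly $1/(B+1)$. With many seeds, however, the mean and standard deviation of $n\hat\theta_b$ approach $W^2-1$ and $\sqrt2$. The lower limit built from them errs with probability 5.2 percent at nominal level 2.5 percent, and 3.1 percent at nominal level 0.5 percent.

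### 4.3 Sharpness and Interval Length

The next result is the classical half-sampling limit, applied to a learner that converges.

**Theorem 3.** *Fix $P$ and let $m/n\to\pi\in(0,1)$. Suppose $\hat\theta-\theta=\bar g+o_p(n^{-1/2})$, where $Pg=0$ and $P(g-g_0)^2\to0$ in probability for a fixed $g_0$ with variance $\sigma_0^2\in(0,\infty)$. Then*
$$
\Big(\frac{\sqrt n(\hat\theta_b-\theta)}{\sigma_0}\Big)_{b\le B}\ \Rightarrow\ \Big(W+\sqrt{\tfrac{1-\pi}{\pi}}\,G_b\Big)_{b\le B},
$$
*where $W,G_1,\dots,G_B$ are independent standard normals. The limiting error probability of each endpoint equals $1/(B+1)$ if $\pi=1/2$. It exceeds $1/(B+1)$ if $\pi>1/2$ and $B\ge2$.*

*Proof.* See Appendix A.6.

So neither the constant nor the fraction one half can be improved. With half splits, the ordinary sample mean is already a worst case: no learner, however erratic, has lower limiting coverage.

Theorem 3 also gives the length. The range of 39 standard normals has mean 4.30, whereas the full-sample Wald interval spans 3.92 standard errors. Table 1 compares the alternatives.

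**Table 1: Nominal 95 Percent Intervals after Sample Splitting**

| Method | Allows any learner | Avoids a standard error | Relative length |
|---|---|---|---|
| Cross-fitted Wald interval | No | No | 1.00 |
| One half split | Yes | No | 1.41 |
| Doubled median over half splits | Yes | No | 1.62 |
| Sequential validation, $k$ folds | Yes | No | $\sqrt{k/(k-1)}$ |
| HulC | Yes | Yes | 1.43 |
| Seed interval | Yes | Yes | 1.10 |

*Note*: Lengths are means of the limiting distributions for a convergent learner. The margin (1) does not change the last entry. For comparison, Bernstein's finite-sample inequality on the whole sample gives $\sqrt{2\log 40}/1.96=1.39$, even with a known variance.

## 5 Reflection without Symmetry

Hartigan's argument changes the signs of symmetric observations, which reverses the error of an estimate and preserves the law of the data. For a general $P$, no transformation of the data reverses every possible score. I use a linear operator instead.

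On $L^2(P^n)$, let $E_i$ integrate out $Z_i$. For $0<\lambda<1$ and $F\subseteq[n]$, define
$$
J_F=\prod_{i\in F}\{(1+\lambda)E_i-\lambda\,\mathrm{Id}\}.
$$
This is the noise operator on product spaces (O'Donnell 2014) with the negative parameter $-\lambda$. It fixes constants, and it multiplies a centered function of one observation in $F$ by $-\lambda$. It does not in general preserve nonnegativity, so it represents no resampling scheme. It does have two properties of a sign change, and these suffice.

The first is positive definiteness. Write $\triangle$ for symmetric difference.

**Lemma 1.** *For any sets $\gamma_0,\dots,\gamma_B\subseteq[n]$ and functions $h_0,\dots,h_B\in L^2(P^n)$,*
$$
\sum_{j,k}\langle h_j,J_{\gamma_j\triangle\gamma_k}h_k\rangle\ge\Big(\sum_j\mathbb Eh_j\Big)^2 .
$$

*Proof.* See Appendix A.1.

The second is that $J_F$ moves a function supported on an overestimate almost entirely off that event. Given $K,v,\Lambda>0$, set
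$$
a=\min\Big\{\frac12,\Big(\frac{K^2\Lambda}{v}\Big)^{1/3}\Big\},\qquad \lambda=e^{-a},\qquad t=\frac32(Kv\Lambda^2)^{1/3}+2K\Lambda. \tag{3}
$$
Call $T=\sum_{i\in F}f(Z_i)$ an *$F$-sum* if the function $f$ is determined by $(Z_i)_{i\notin F}$ and satisfies $Pf=0$, $|f|\le K$ and $|F|\,Pf^2\le v$.

**Lemma 2.** *If $T$ is an $F$-sum and $h,h'\in L^2(P^n)$ vanish outside $\{T>t\}$, then*
$$
|\langle h,J_Fh'\rangle|\le e^{-\Lambda}\,\|h\|\,\|h'\| .
$$

*Proof.* See Appendix A.2. The proof conjugates by an exponential weight, a device familiar from Combes and Thomas (1973).

Lemma 2 requires no regularity of $h$ or $h'$. They can therefore encode the outcomes of other runs, whose learners were trained on observations in $F$. This is why no stability condition appears.

Together, the two lemmas settle the case of folds chosen by coin tosses.

**Lemma 3.** *Fix $U\subseteq[n]$. Let $F$ be uniform among all subsets of $U$, let $\zeta$ be independent auxiliary randomness, and let $T(F,\zeta)$ be an $F$-sum for each value of $(F,\zeta)$. For $B$ independent copies of $(F,\zeta)$, independent of the data,*
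$$
\mathbb P\big(T(F_b,\zeta_b)>t\ \text{ for all } b\big)\le\frac{1+Be^{-\Lambda}}{B+1}.
$$

*Proof.* See Appendix A.3.

The proof places one run on every pair of $B+1$ players, in the spirit of the tournament argument of Barber et al. (2021). A true sign change would show that at most one player wins every game. Here that counting step is replaced by near orthogonality, as in the bound of Lovász (1979).

## 6 Seed Intervals with Attrition

Each participant has covariates $X$, a treatment $D\in\{0,1\}$, potential outcomes $Y(0),Y(1)\in[0,1]$, and a response indicator $R$. We observe $Z=(X,D,R,RY)$ with $Y=Y(D)$. Put $\tau=Y(1)-Y(0)$ and $I_d=R\,\mathbf 1\{D=d\}$. The following assumptions are those of Song (2026).

**Assumption 1 (Unconfoundedness).** $(Y(0),Y(1))\perp D\mid X$.

**Assumption 2 (Ignorable attrition).** $(Y(0),Y(1))\perp R\mid X,D$.

**Assumption 3 (Overlap).** $\mathbb P(D=1\mid X)$ and $\mathbb P(R=1\mid X,D)$ lie in $[c,1-c]$ for some $c>0$.

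Throughout this section, $m\le n/2$ and $r$ is the margin (1) with $K=4+2c^{-2}$ and $\sigma=K/2$.

### 6.1 Average Effects for Stayers, Dropouts and All Participants

Let $H$ be $R$, $1-R$ or $1$, according to the group of interest. The target is $\theta=\mathbb E[\tau\mid H=1]$. Define
$$
\mu_d(x)=\mathbb E[Y(d)\mid X=x],\qquad w_d(x)=\frac{\mathbb P(H=1\mid X=x)}{\mathbb P(I_d=1\mid X=x)}.
$$
Each run trains predictions $\hat\mu_0,\hat\mu_1$ with values in $[0,1]$, by any method. It then computes an augmented weighting estimator (Robins, Rotnitzky and Zhao 1994),
$$
\hat\theta=\frac1{m\bar H}\sum_{i\in S}\Big[H_i(\hat\mu_1-\hat\mu_0)(X_i)+\sum_{d=0}^1(2d-1)I_{di}\,\hat w_d(X_i)\{Y_i-\hat\mu_d(X_i)\}\Big], \tag{4}
$$
where $\bar H$ is the mean of $H$ over $S$. If some run has $\bar H=0$, report the whole line.

To allow nonignorable attrition, let $w_d^*$ be the ratio defining $w_d$ with both probabilities conditioned on $(X,Y(0),Y(1))$. A sensitivity model specifies known functions with
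$$
0\le\underline w_d(X)\le w_d^*\le\overline w_d(X)\le c^{-2}. \tag{5}
$$
As in doubly valid sensitivity analysis (Dorn, Guo and Kallus 2025), define $\hat\theta^-$ by using, in each residual term of (4), whichever of $\underline w_d$ and $\overline w_d$ makes that term smaller. Define $\hat\theta^+$ with the opposite choice. Under Assumptions 1–3 with known weights, both bounds can be taken equal to $w_d$.

**Theorem 4.** *(i) Under (5) alone, with probability at least $(B-1)/(B+1)-2\delta$,*
$$
\min_b\big(\hat\theta_b^--r/\bar H_b\big)\le\theta\le\max_b\big(\hat\theta_b^++r/\bar H_b\big).
$$

*(ii) Fix a distribution satisfying Assumptions 1–3 and $\operatorname{Var}(Y\mid X,D,R=1)\ge v_0>0$. The seed interval of (4) has asymptotic coverage at least $(B-1)/(B+1)$ under either of the following conditions.*

- *(a) We have $w_d=w_d(\cdot\,;\beta_0)$ in a finite-dimensional model that is twice continuously differentiable in $\beta$, with both derivatives uniformly bounded near $\beta_0$. The weights are $\hat w_d=w_d(\cdot\,;\hat\beta)$, fitted on the evaluation fold, and*
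$$
\hat\beta-\beta_0=\frac1m\sum_{i\in S}\varphi(X_i,D_i,R_i)+o_p(m^{-1/2}),\qquad \mathbb E\varphi=0,\quad \mathbb E\|\varphi\|^3<\infty .
$$
- *(b) The weights $\hat w_d\in[c,c^{-2}]$ are learned on the training fold, and $\|\hat w_d-w_d\|_2\|\hat\mu_d-\mu_d\|_2=o_p(m^{-1/2})$ for both $d$.*

*Proof.* See Appendix A.7.

Parts (i) and (ii)(a) ask nothing of the outcome learner. In (ii)(a), the seeds also account for the estimation of the response model, so no variance correction has to be derived.

### 6.2 Individual Effects for Dropouts

Now take $H=1-R$. For each arm, a run trains a real-valued nonconformity score $V_d(x,y)$, a regression $\hat p_d(x)\in[0,1]$, and weights $\hat w_d(x)\in[0,c^{-2}]$. Consider the doubly robust estimating function
$$
\psi_d(Z;\eta)=(1-R)\{\hat p_d(X)-1+\alpha/2\}+I_d\,\hat w_d(X)\big[\mathbf 1\{V_d(X,Y)\le\eta\}-\hat p_d(X)\big].
$$
It has the form used by Yang, Kuchibhotla and Tchetgen Tchetgen (2024) and Song (2026), with both arms calibrated directly to the dropouts. With $\inf\emptyset=\infty$, set
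$$
\hat\eta_d=\inf\Big\{\eta:\frac1m\sum_{i\in S}\psi_d(Z_i;\eta)>r\Big\},\qquad \mathcal C_d(x)=\{y:V_d(x,y)\le\hat\eta_d\}.
$$
Pool the runs by taking
$$
\mathcal C(x)=\Big\{y_1-y_0:\ y_d\in\bigcup_b\mathcal C_{d,b}(x)\ \text{ for } d=0,1\Big\}.
$$
For a new participant, let $p_{d,b}(x)=\mathbb P(Y(d)\in\mathcal C_{d,b}(x)\mid X=x)$.

**Theorem 5.** *Under Assumptions 1–3, with probability at least $(B-1)/(B+1)-2\delta$ over the data and seeds, a new participant satisfies*
$$
\mathbb P(\tau\in\mathcal C(X)\mid R=0)\ge1-\alpha-\sum_{d=0}^1\max_b\frac{\|\hat w_{d,b}-w_d\|_2\,\|\hat p_{d,b}-p_{d,b}\|_2}{\mathbb P(R=0)} .
$$

*Proof.* See Appendix A.8.

Theorem B.1 of Song (2026) loses a product term of this kind and a further term of order $n^{-1/2}$ with an unspecified constant. Here the union over seeds, together with the lower-order margin, removes the second loss. With known weights, the first vanishes too.

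## 7 Concluding Remarks

Rerunning a randomized analysis is usually regarded as a robustness check. For an honest estimator trained on at least half of the sample, it is a method of inference, with a sharp guarantee that holds for every learner.

The results have three limitations. First, seeds cannot reveal a bias that all runs share. The theorems apply to centered estimators such as (4), and they do not validate the particular standard errors reported by Song (2026). Second, each run must use a single evaluation fold. Cross-fitting within a run removes the variation that the interval measures. Third, the explicit margin is conservative at the sample sizes typical of survey experiments.

Some margin is unavoidable in finite samples. If $Z_i$ is Bernoulli with mean $1-1/(2n)$, then with probability at least one half every fold mean overshoots by $1/(2n)$. Finding the best order between $n^{-1}$ and $n^{-2/3}$ remains open, as does extending the result to designs with dependent assignments.

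## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

The $E_i$ are commuting orthogonal projections. Hence the operators
$$
\Pi_A=\prod_{i\in A}(\mathrm{Id}-E_i)\prod_{i\notin A}E_i,\qquad A\subseteq[n],
$$
are mutually orthogonal projections that sum to the identity (Efron and Stein 1981). Since $J_F\Pi_A=(-\lambda)^{|A\cap F|}\Pi_A$, the sum in the lemma equals
$$
\sum_A\sum_{j,k}(-\lambda)^{|A\cap(\gamma_j\triangle\gamma_k)|}\langle\Pi_Ah_j,\Pi_Ah_k\rangle .
$$
Let $\epsilon_{ji}=1$ if $i\in\gamma_j$ and $\epsilon_{ji}=-1$ otherwise. Then
$$
(-\lambda)^{|A\cap(\gamma_j\triangle\gamma_k)|}=\prod_{i\in A}\Big(\frac{1-\lambda}2+\frac{1+\lambda}2\,\epsilon_{ji}\epsilon_{ki}\Big).
$$
Each factor is a positive semidefinite matrix in $(j,k)$, so the entrywise product is too. Every $A$ therefore contributes a nonnegative amount. The set $A=\emptyset$ contributes $(\sum_j\mathbb Eh_j)^2$. ∎

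### A.2 Proof of Lemma 2

**Step 1: one observation.** On $L^2(P)$, let $J\phi=(1+\lambda)P\phi-\lambda\phi$. Let $u$ satisfy $|u|\le a$ and $Pu=0$, and put $\ell=aPu^2/2$. We show that
$$
\|e^{u/2}Je^{u/2}\|\le e^\ell. \tag{A1}
$$
The operator is self-adjoint, with quadratic form
$$
Q(\phi)=(1+\lambda)\{P(e^{u/2}\phi)\}^2-\lambda P(e^u\phi^2).
$$
Because $\lambda e^u\le1$, we have $Q(\phi)\ge-P\phi^2$. For the upper bound, Cauchy–Schwarz gives
$$
\{P(e^{u/2}\phi)\}^2\le P\Big(\frac{e^u}{e^\ell+\lambda e^u}\Big)\,P\{(e^\ell+\lambda e^u)\phi^2\}.
$$
So $Q(\phi)\le e^\ell P\phi^2$ follows once we prove
$$
P\,G(u-\ell)\le1,\qquad\text{where } G(x)=\frac{(1+\lambda)e^x}{1+\lambda e^x}.
$$

We have $G(0)=1$. Using $\lambda=e^{-a}$,
$$
G'(x)=\frac{1+\lambda}{4\lambda\cosh^2((a-x)/2)},\qquad G''(x)=G'(x)\tanh\frac{a-x}2 .
$$
For $x\le a$, this gives $G''(x)\le G'(0)\cosh^2(a/2)\,(a-x)/2$. Taylor's formula with integral remainder then yields, for $x\le a$,
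$$
\frac{G(x)-1}{G'(0)}\le x+\cosh^2(a/2)\Big(\frac{ax^2}4-\frac{x^3}{12}\Big).
$$
Since $a\le1/2$, we have $\ell\le a^3/2\le a/8$, so $x=u-\ell$ lies in $[-9a/8,a]$. On that interval the last term is at most $\cosh^2(1/4)\cdot\frac{11}{32}ax^2\le0.4\,ax^2$. Also $\ell^2\le a^4Pu^2/4\le Pu^2/64$. Therefore
$$
\frac{P\,G(u-\ell)-1}{G'(0)}\le-\ell+0.4\,a\,(Pu^2+\ell^2)\le\Big(-\frac12+0.4\cdot\frac{65}{64}\Big)aPu^2\le0 .
$$
This proves (A1).

**Step 2: the whole fold.** Fix $(Z_i)_{i\notin F}$, which fixes $f$, and work in $L^2(P^{|F|})$. Put $u=af/K$ and
$$
M=e^{aT/(2K)}=\prod_{i\in F}e^{u(Z_i)/2}.
$$
The operator $MJ_FM$ is a tensor product of $|F|$ copies of the operator in (A1). Norms multiply under tensor products, so its norm is at most $\exp\{a^3v/(2K^2)\}$.

On $\{T>t\}$ we have $1/M\le e^{-at/(2K)}$. Hence
$$
|\langle h,J_Fh'\rangle|=|\langle h/M,\,MJ_FM\,(h'/M)\rangle|\le\exp\Big(-\frac{at}K+\frac{a^3v}{2K^2}\Big)\|h\|\,\|h'\| .
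$$
By (3),
$$
\frac{K\Lambda}a\le(Kv\Lambda^2)^{1/3}+2K\Lambda,\qquad \frac{a^2v}{2K}\le\frac12(Kv\Lambda^2)^{1/3}.
$$
Thus $t\ge K\Lambda/a+a^2v/(2K)$, and the exponential factor is at most $e^{-\Lambda}$. Integrating over $(Z_i)_{i\notin F}$ and applying Cauchy–Schwarz completes the proof. ∎

### A.3 Proof of Lemma 3

Draw independent uniform subsets $\gamma_0,\dots,\gamma_B$ of $U$. For each unordered pair $j\ne k$, draw an independent copy $\zeta_{jk}=\zeta_{kj}$ of $\zeta$. On the same data, define
$$
T_{jk}=T(\gamma_j\triangle\gamma_k,\zeta_{jk}),\qquad h_j=\prod_{k\ne j}\mathbf 1\{T_{jk}>t\}.
$$
Hold these draws fixed. Let $x_j=\mathbb Eh_j=\|h_j\|^2$, with the expectation over the data, and let $x=\sum_jx_j$.

For $j\ne k$, the statistic $T_{jk}=T_{kj}$ is a $(\gamma_j\triangle\gamma_k)$-sum, and both $h_j$ and $h_k$ vanish outside $\{T_{jk}>t\}$. Since $J_\emptyset=\mathrm{Id}$, Lemmas 1 and 2 give
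$$
x^2\le\sum_jx_j+e^{-\Lambda}\sum_{j\ne k}\sqrt{x_jx_k}\le(1+Be^{-\Lambda})\,x .
$$
So $x\le1+Be^{-\Lambda}$.

Now average over the draws. Given $\gamma_j$, the $B$ sets $\gamma_j\triangle\gamma_k$ with $k\ne j$ are independent uniform subsets of $U$. The average of each of the $B+1$ numbers $x_j$ is therefore the probability in the lemma. ∎

### A.4 Proof of Theorem 1

Write $f=g-Pg$. If $\Lambda\ge m/4$, then $r\ge K$ and the event in (2) is empty. Assume $\Lambda<m/4$ and put $s=\lceil\sqrt{m\Lambda}\rceil$. Since $\Lambda>1$, we have $s\le2\sqrt{m\Lambda}<m$.

**Step 1: generating a fold from coin tosses.** Draw $U$ uniformly among the subsets of $[n]$ of size $2(m-s)$. This is possible because $m\le n/2$. Draw $F$ uniformly among all subsets of $U$, and call it *regular* if $m-2s\le|F|\le m$. By Hoeffding's inequality, $F$ is irregular with probability at most $2e^{-s^2/m}\le2e^{-\Lambda}$.

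If $F$ is regular, form $S$ by adding $m-|F|$ uniformly chosen indices from $[n]\setminus F$. Otherwise, draw $S$ as a fresh uniform set of size $m$. The construction is invariant under permutations of $[n]$, so $S$ is marginally uniform.

Let $q_U=\mathbb P(\bar f>r\mid U,Z_1,\dots,Z_n)$. By Jensen's inequality, the probability in (2) satisfies
$$
\mathbb E\big[\{\mathbb E(q_U\mid Z_1,\dots,Z_n)\}^B\big]\le\mathbb E\,q_U^B .
$$
It thus suffices to prove (2) for $B$ seeds generated independently from one fixed $U$.

**Step 2: the coin-toss part.** Let $T=\sum_{i\in F}f(Z_i)$ when $F$ is regular, and $T=0$ otherwise. In the regular case $F\subseteq S$, so $f$ does not depend on the observations in $F$. Hence $T$ is an $F$-sum with $v=m\sigma^2$, where $\zeta$ consists of $\xi$ and the randomness used to form $S$. Lemma 3 gives
$$
\mathbb P(T_b>t\text{ for all }b)\le\frac1{B+1}+e^{-\Lambda}.
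$$

**Step 3: the added indices.** Given a regular seed and its training data, $\sum_{i\in S\setminus F}f(Z_i)$ is a sum of at most $2s$ independent centered terms. By Bernstein's inequality, it exceeds
$$
y=2\sigma\sqrt{s\Lambda}+\tfrac23K\Lambda
$$
with probability at most $e^{-\Lambda}$. Using $s\le2\sqrt{m\Lambda}$, $\sigma\le K$ and $\Lambda\le m$,
$$
\frac{t+y}m\le\frac32(K\sigma^2)^{1/3}\Big(\frac\Lambda m\Big)^{2/3}+3\sigma\Big(\frac\Lambda m\Big)^{3/4}+\frac{3K\Lambda}m\le r .
$$

For each seed, then, $\bar f>r$ implies $T>t$ outside an event of probability at most $3e^{-\Lambda}$. The probability in (2) is at most
$$
\frac1{B+1}+(1+3B)e^{-\Lambda}\le\frac1{B+1}+\delta. \qquad ∎
$$

### A.5 Proof of Theorem 2

Let $f=g/\sigma_g$. By honesty, there are constants $\varepsilon=\varepsilon_n\to0$, with $\varepsilon\ge m^{-1/2}$, for which two statements hold with probability tending to one:

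- The event $\mathcal E=\{Pg=0,\ \sigma_g>0,\ P|f|^3\le\varepsilon^4\sqrt m\}$ occurs. It depends only on the seed and the training data.
- The inequality $\hat\theta>\theta$ implies $\sqrt m\,\bar f>-\varepsilon$.

Define the score $f^*=f\,\mathbf 1\{|f|\le\varepsilon\sqrt m\}$ on $\mathcal E$, and $f^*=0$ otherwise. On $\mathcal E$, Markov's inequality shows that $f^*$ differs from $f$ somewhere on the evaluation fold with conditional probability at most $\varepsilon$. Moreover,
$$
|Pf^*|\le\frac{P|f|^3}{\varepsilon^2m}\le\frac{\varepsilon^2}{\sqrt m}.
$$

Fix $\delta\in(0,1)$. Theorem 1 applies to $f^*$ with $K=2\varepsilon\sqrt m$ and $\sigma=1$, and its margin satisfies
$$
\sqrt m\,r=5(2\varepsilon)^{1/3}\Lambda^{2/3}+8\varepsilon\Lambda\to0 .
$$
The Berry–Esseen theorem, applied conditionally on the seed and training data, gives
$$
\mathbb P\big(\mathcal E,\ -\varepsilon<\sqrt m\,\bar f\le\sqrt m\,r+\varepsilon^2\big)\to0 .
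$$
Consequently, outside an event of probability $o(1)$, the inequality $\hat\theta>\theta$ implies $\overline{f^*}-Pf^*>r$. A union bound over the $B$ seeds and Theorem 1 yield
$$
\limsup_n\mathbb P\big(\min_b\hat\theta_b>\theta\big)\le\frac1{B+1}+\delta .
$$
Let $\delta\to0$. The other bound follows by changing signs. ∎

### A.6 Proof of Theorem 3

Convergence in $L^2(P)$ implies $Pg_0=0$. Given the training fold, $\bar g-\bar g_0$ has mean zero and variance $P(g-g_0)^2/m$. We may therefore replace $g$ by $g_0$ at a cost of $o_p(n^{-1/2})$.

The standardized full-sample mean of $g_0$ converges to $W$. Given the data, the $B$ differences between the fold means and the full-sample mean are independent. By the central limit theorem for sampling without replacement (Hájek 1960), each difference times $\sqrt n/\sigma_0$ converges to a centered normal law with variance $(1-\pi)/\pi$. The required Lindeberg condition holds almost surely by the strong law. This conditional limit does not depend on the data, which proves joint convergence.

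Put $\kappa=\sqrt{\pi/(1-\pi)}$ and let $\Phi$ be the standard normal distribution function. The limiting error probability of either endpoint is
$$
\mathbb E\,\Phi(\kappa W)^B=\tfrac12\,\mathbb E\big[\Phi(\kappa|W|)^B+\{1-\Phi(\kappa|W|)\}^B\big].
$$
It equals $1/(B+1)$ at $\kappa=1$. For $B\ge2$ it is strictly increasing in $\kappa$, because $x^B+(1-x)^B$ is strictly increasing on $[1/2,1]$. ∎

### A.7 Proof of Theorem 4

We have $\hat\theta-\theta=\bar g/\bar H$, where
$$
g(Z)=H\{(\hat\mu_1-\hat\mu_0)(X)-\theta\}+\sum_d(2d-1)I_d\,\hat w_d(X)\{Y-\hat\mu_d(X)\}.
$$
All expectations below hold the training fold fixed.

**(i)** Conditioning on $(X,Y(0),Y(1))$ gives
$$
\mathbb E\big[I_dw_d^*\{Y-\hat\mu_d(X)\}\big]=\mathbb E\big[H\{Y(d)-\hat\mu_d(X)\}\big].
$$
With $w_d^*$ in place of $\hat w_d$, the expression for $g$ therefore has mean $\mathbb E[H(\tau-\theta)]=0$. By (5), it lies between the scores $g^-$ and $g^+$ of $\hat\theta^-$ and $\hat\theta^+$. Hence $Pg^-\le0\le Pg^+$. Also $|g^\pm|\le2+c^{-2}=K/2$.

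If the lower limit exceeds $\theta$, then $\bar g_b^--Pg_b^->r$ for every $b$. Theorem 1 bounds the probability of this event. The upper limit is treated with $-g^+$.

**(ii)** Assumptions 1 and 2 imply $(Y(0),Y(1))\perp(D,R)\mid X$. Put $\rho_d(X)=\mathbb P(I_d=1\mid X)$. For weights that do not depend on the evaluation fold,
$$
Pg=\sum_d(2d-1)\,\mathbb E\big[\rho_d\,(w_d-\hat w_d)(\hat\mu_d-\mu_d)\big]. \tag{A2}
$$
If these weights are at least $c$, as $w_d$ is by Assumption 3, then
$$
\sigma_g^2\ge\mathbb E\operatorname{Var}(g\mid X,D,R)\ge c^2v_0\,\mathbb P(R=1)\ge c^3v_0. \tag{A3}
$$

Under (b), equation (A2) gives $Pg=o_p(m^{-1/2})$. The estimator is then honest, with the bounded score $g-Pg$ and $L=1/\bar H$.

Under (a), write $g_\beta$ for the score with weights $w_d(\cdot\,;\beta)$, and let $\Gamma=P\,\partial_\beta g_{\beta_0}$. The vector $\Gamma$ is uniformly bounded and is determined by the training fold. By Chebyshev's inequality, the fold mean of $\partial_\beta g_{\beta_0}$ is $\Gamma+O_p(m^{-1/2})$. Taylor's theorem gives
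$$
\bar g_{\hat\beta}=\frac1m\sum_{i\in S}\big(g_{\beta_0}+\Gamma^\top\varphi\big)(Z_i)+o_p(m^{-1/2}).
$$
The score $g_{\beta_0}+\Gamma^\top\varphi$ is centered by (A2) and has a uniformly bounded third absolute moment. It satisfies (A3) because $\varphi$ depends only on $(X,D,R)$. The estimator is again honest, and Theorem 2 applies in both cases. ∎

### A.8 Proof of Theorem 5

Fix an arm $d$ and one run. Let $\Psi(\eta)=P\psi_d(\cdot\,;\eta)$, which is nondecreasing and right-continuous, and put $\eta^*=\inf\{\eta\in\mathbb R:\Psi(\eta)\ge0\}$.

If $\eta^*>-\infty$, let $g$ be $\psi_d$ with its indicator replaced by $\mathbf 1\{V_d<\eta^*\}$. Otherwise let $g=0$. This score is determined by the seed and the training fold, and it satisfies $Pg\le0$ and $|g|\le c^{-2}$.

Since $\psi_d$ is nondecreasing in $\eta$, the inequality $\hat\eta_d<\eta^*$ implies $\bar g>r$. By Theorem 1, with probability at least $1-1/(B+1)-\delta$, some run $b$ has $\hat\eta_{d,b}\ge\eta_b^*$.

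If $\hat\eta_{d,b}=\infty$, that run covers $Y(d)$ with probability one. Otherwise $\Psi_b(\hat\eta_{d,b})\ge0$. By conditional independence and the identity $\rho_dw_d=\mathbb P(R=0\mid X)$,
$$
\Psi_b(\hat\eta_{d,b})=\mathbb P(R=0)\Big\{\mathbb P\big(Y(d)\in\mathcal C_{d,b}(X)\mid R=0\big)-1+\frac\alpha2\Big\}+\mathbb E\big[\rho_d(\hat w_{d,b}-w_d)(p_{d,b}-\hat p_{d,b})\big].
$$
In either case, Cauchy–Schwarz gives
$$
\mathbb P\Big(Y(d)\notin\bigcup_b\mathcal C_{d,b}(X)\ \Big|\ R=0\Big)\le\frac\alpha2+\max_b\frac{\|\hat w_{d,b}-w_d\|_2\,\|\hat p_{d,b}-p_{d,b}\|_2}{\mathbb P(R=0)} .
$$
This holds for both arms with probability at least $(B-1)/(B+1)-2\delta$. Whenever both potential outcomes are covered, $\tau\in\mathcal C(X)$. Adding the two bounds proves the theorem. ∎
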